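# Two Models Beat Any One: The Exact Value of Moving Averages in Online Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online continual learner must follow a drifting objective while remaining accurate throughout training. Cai, Koltun and Sener (2022) argued that these goals call for conflicting learning rates, and proposed to train one model and deploy its moving average. We ask whether a better optimizer could remove the need for the second model, and prove that it cannot. For drift $\chi$ per iteration, we determine the minimax tracking error up to constant factors, both for learners that deploy the point where they compute gradients and for unrestricted learners. On noisy convex quadratics, the respective excess losses are $\chi^{2/5}$ and $\chi^{1/2}$. On non-convex losses with Lipschitz Hessian, the respective mean squared gradients are $\chi^{8/15}$ and $\chi^{4/7}$. In both cases, a moving average of an SGD-type trajectory attains the better rate. The lower bounds cover all randomized algorithms, with unlimited memory and computation. The separation persists without drift: on high-dimensional quadratics, the optimal cumulative loss at the query points is $\Theta(T^{1/3})$, whereas averaged SGD incurs $O(\log T)$.

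## 1 Introduction

In offline training only the final model is used, so the quality of earlier iterates is irrelevant. In online continual learning (OCL) there is no final model. The objective keeps changing, the gradient budget per step is fixed, and the current model is always in use.

Cai et al. (2022) traced poor information retention in large-scale OCL partly to this difference. They bounded the gradient norm of SGD when the loss changes by at most $\chi$ per iteration. One term of their bound favors a large learning rate and another favors a small one. Their remedy keeps two models: an SGD model that takes large steps, and a moving average that is deployed. They had no lower bound, and offered the analysis as intuition only.

Even a lower bound for SGD would leave the main question open. The conflict might be a defect of SGD, curable by momentum, preconditioning or an optimizer not yet invented. Alternatively, it might be inherent in using the same parameters to gather information and to make predictions. Only in the second case is the extra model necessary.

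We show that the conflict is inherent. In high dimension, a noisy gradient reveals little about the curvature of the loss unless the true gradient is large. A learner that stays accurate at its training points therefore learns the curvature slowly. We turn this observation into a sharp bound on the loss that any algorithm must accumulate at its training points. A learner with a moving average accumulates this loss too, but on a model that is never deployed.

Our contribution is to determine the optimal tracking error with and without a second model, for quadratic and for non-convex losses. All four rates are tight, with no logarithmic gaps, and the one-model rate is polynomially worse in both settings.

## 2 Related Work

**Averaging in stochastic optimization.** Iterate averaging goes back to Ruppert (1988) and Polyak and Juditsky (1992). Its $O(1/k)$ rate with a constant step on quadratics is known (Bach and Moulines, 2013), and Dieuleveut et al. (2017) combined it with acceleration. For a fixed non-convex loss with Lipschitz Hessian, methods with averaging reach gradient norm $\epsilon$ in about $\epsilon^{-7/2}$ steps (Fang et al., 2019; Cutkosky et al., 2023; Zhang and Cutkosky, 2024). Our two-model upper bounds are counterparts of these results under drift. The main novelty is the one-model lower bound and its tightness.

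**Limits of unaveraged iterates.** Ge et al. (2019) and Drori and Shamir (2020) prove lower bounds for the iterates of SGD. These do not apply to arbitrary algorithms. The closest conceptual work is Raginsky and Rakhlin (2011). They distinguish algorithms whose estimate is their next query from algorithms, such as averaged SGD, that separate the two. They observe that accurate queries are less informative, and leave the second class for future study. We use that observation to separate the classes. Shamir (2013) found a gap between regret and optimization error for quadratics under zeroth-order feedback.

**Non-stationary optimization.** Besbes et al. (2015) determine optimal rates for convex and strongly convex losses under a variation budget. In their classes, restarted gradient descent attains the optimal drift exponent without a second model. Our two-model lower bounds use their method of independent testing problems in successive epochs. Sahu et al. (2026) compare SGD with momentum methods under drift.

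**Random matrix lower bounds.** Simchowitz (2018) and Braverman et al. (2020) use random matrices to bound the number of exact gradient queries needed for quadratics. We must instead bound the total loss of arbitrarily many noisy queries. Our Lemma 1 uses Gaussian conditioning in the style of Bayati and Montanari (2011). Lemma 2 was inspired by Bode's sensitivity integral and by the inequality of Haagerup and de la Harpe (1992) for nilpotent contractions. A log-determinant takes the place of their order of nilpotency.

## 3 Preliminaries

**Problem definition.** Losses $\ell_1,\dots,\ell_T$ are fixed in advance. They may be replay objectives or losses on incoming data. At iteration $k$:

1. The learner chooses a *training point* $\theta_k$ and a *deployed model* $\hat\theta_k$, using past observations and private randomness.
2. It is evaluated at $\hat\theta_k$.
3. It observes one stochastic gradient $g_k=\nabla\ell_k(\theta_k)+\xi_k$.

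A *one-model* learner has $\hat\theta_k=\theta_k$ for all $k$. Its memory and computation are unrestricted. Examples are SGD, Adam and Shampoo with any learning rate schedule, and any method that builds a preconditioner from past gradients. A *two-model* learner may choose the two points freely.

**Problem classes.** Write $\|v\|_H^2=v^\top Hv$. The quadratic class $\mathcal Q(\chi)$ is defined by:

- **Q1.** $\ell_k(\theta)=\frac12\|\theta-\theta_k^*\|_H^2$, with $0\prec H\preceq I$ and $\|\theta_k^*\|\le1$.
- **Q2.** The $\xi_k$ are i.i.d. and centered, with $\mathbb E\|\xi_k\|_{H^{-1}}^2\le1$.
- **Q3.** $\|H(\theta_{k+1}^*-\theta_k^*)\|\le\chi$.

Q2 bounds the usual Polyak–Ruppert measure of statistical difficulty. Q3 implies $|\ell_{k+1}-\ell_k|\le2\chi$ on the unit ball.

The non-convex class $\mathcal N(\chi)$ is defined by:

- **N1.** $\ell_k\ge0$ and $\ell_1(0)\le1$. Both $\nabla\ell_k$ and $\nabla^2\ell_k$ are 1-Lipschitz.
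- **N2.** For every history and query point, $g_k$ is unbiased and $\|g_k\|\le1$.
- **N3.** $|\ell_{k+1}(\theta)-\ell_k(\theta)|\le\chi$ for all $\theta$.

These are the assumptions of Cai et al. (2022), normalized and supplemented with bounded gradients and a Lipschitz Hessian.

**Evaluation protocol.** The tracking error is

$$\frac1T\sum_{k=1}^T\mathbb E\,\ell_k(\hat\theta_k)\quad\text{on }\mathcal Q,\qquad\qquad \frac1T\sum_{k=1}^T\mathbb E\|\nabla\ell_k(\hat\theta_k)\|^2\quad\text{on }\mathcal N.$$

The minimax error is the infimum over learners of the supremum over instances in all dimensions. Learners know $T$, $\chi$ and the dimension.

## 4 Results and Methods

### 4.1 The Cost of a Single Model

**Theorem 1.** *There is an absolute constant $\chi_0>0$ such that, for $0<\chi\le\chi_0$ and $T\ge\chi^{-2}$, the minimax tracking errors are:*

| Class | One model | Two models |
|---|---|---|
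| $\mathcal Q(\chi)$ | $\Theta(\chi^{2/5})$ | $\Theta(\chi^{1/2})$ |
| $\mathcal N(\chi)$ | $\Theta(\chi^{8/15})$ | $\Theta(\chi^{4/7})$ |

The lower bounds are proved in Appendix A and the upper bounds in Appendix B. Appendix A.3 also proves two strengthenings.

- **Validation signals do not close the gap.** The one-model lower bounds hold even if the learner receives arbitrary side information, provided its length in bits is bounded independently of the dimension. This covers schedules driven by finite-precision validation losses.
- **Further smoothness does not close the gap.** Fix $p\ge2$ and require all derivatives of orders $1,\dots,p$ to be 1-Lipschitz in $\mathcal N(\chi)$. As $\chi\to0$, the one-model error is still $\Omega_p(\chi^{4p/(7p+1)})$. This exponent is below $4/7$ for every $p$.

The stationary case gives a separation in classical stochastic approximation.

**Theorem 2.** *On $\mathcal Q(0)$, the minimax cumulative loss $\sum_{k\le T}\mathbb E\,\ell_k(\hat\theta_k)$ of one-model learners is $\Theta(T^{1/3})$ as $T\to\infty$. SGD with learning rate $1$ and uniform averaging has cumulative loss at most $1+\log T$.*

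Theorem 2 concerns the whole run. A one-model learner can match averaging at a known final step, by querying the average there. This agrees with the supervised experiment of Cai et al. (2022), where averaging helped during training but not at the end.

**Why does every optimizer pay?** The hard instance hides a random symmetric matrix $W$ in the Hessian. After any sequence of noisy queries, the posterior mean of $W$ is close to $S+S^\top$, where $S$ is a nilpotent contraction. The sum of squared gradients at the queries is at least $-\log\det(I-S^\top S)$, up to a vanishing error. A deterministic inequality then shows that locating $J$ nearly independent minimizers, at condition number about $1/\lambda$, forces this log-determinant to be $\Omega(J/\sqrt\lambda)$. Drift supplies new minimizers, so the cost recurs.

### 4.2 Moving Averages Are Optimal

On $\mathcal Q(\chi)$, plain SGD with an exponential moving average is optimal:

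$$\theta_{k+1}=\theta_k-g_k,\qquad \hat\theta_k=(1-a)\hat\theta_{k-1}+a\theta_k,\qquad a=\sqrt\chi,\tag{1}$$

with $\theta_1=\hat\theta_0=0$. The learning rate is large and does not depend on the drift.

On $\mathcal N(\chi)$ we use momentum and an adaptive averaging weight. The averaging window shortens when the SGD model moves quickly.

> **Algorithm 1: SGD with momentum and an adaptive moving average**
>
> Set $\epsilon=\chi^{2/7}$, $\eta=\epsilon^{3/2}$ and $\theta_1=\hat\theta_0=\mu_0=0$. For $k=1,2,\dots$:
>
> 1. Set $a_k=\epsilon\sqrt{\epsilon^2+\|\mu_{k-1}\|^2}$.
> 2. Deploy $\hat\theta_k=(1-a_k)\hat\theta_{k-1}+a_k\theta_k$.
> 3. Observe $g_k$ at $\theta_k$ and set $\mu_k=(1-a_k)\mu_{k-1}+a_kg_k$.
> 4. Set $\theta_{k+1}=\theta_k-\eta\mu_k$.

In both methods the average never influences training, and the overhead is a constant number of vector operations per iteration.

### 4.3 The Best One-Model Learner

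The one-model rates are attained by short bursts of accelerated training, separated by long rests.

> **Algorithm 2: one cycle of burst and rest**
>
> Start from $x_0$ with $v_0=0$. For $j=1,\dots,K$:
>
> 1. Set $y_j=x_{j-1}+\omega_jv_{j-1}$.
> 2. Query and deploy $y_j$ for $b$ iterations. Let $\bar g_j$ be the mean observed gradient.
> 3. Set $v_j=v_{j-1}-\bar g_j/2$ and $x_j=y_j-\bar g_j/2$.
>
> Then query and deploy $\bar y=\frac1K\sum_jy_j$ for $R$ iterations, ignoring the gradients.

On $\mathcal Q(\chi)$, take $K=\lfloor\chi^{-1/5}\rfloor$, $b=K$, $R=K^3$ and $\omega_j=1$. Every cycle starts at $0$. The burst is then the averaged accelerated recursion of Dieuleveut et al. (2017).

On $\mathcal N(\chi)$, take $K=\lfloor\chi^{-1/15}\rfloor$, $b=K^7$, $R=K^9$ and independent $\omega_j\sim\mathrm{Exp}(1)$. If $\|v_j\|>2K^{-3}$, abort the cycle at once and skip the rest. The first cycle starts at $0$, and each later cycle starts at the last $x_j$. Exponential scaling is taken from Zhang and Cutkosky (2024). Restarting after large movement and averaging otherwise follows Li and Lin (2022).

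## 5 Conclusion

No optimizer that is deployed at its own training points can match a moving average on these classes, and we have determined the exact size of the gap.

The results have several limitations. The one-model lower bounds need a dimension that is large relative to the horizon. They allow one gradient per noise sample, and do not cover extra Hessian-vector or per-example gradient information. The algorithms are tuned to a known drift bound. In the non-convex case we control the mean squared gradient, not test accuracy. Determining the gap in fixed dimension over an infinite horizon remains open.

## Appendix A: Lower Bounds

Constants $c,C,C_0>0$ are absolute, except that they may depend on $p$ where it appears. Fix a smooth odd function $\psi$ such that $\psi(u)=u$ on $[-2,2]$, $0\le\psi'\le1$, $|\psi''|\le1/8$, and $\psi'$ has compact support. Put $M=\sup\psi$.

### A.1 What Noisy Queries Reveal

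Fix integers $m,T$ and a bound $B$. Let $W$ be a symmetric $d\times d$ matrix with density proportional to $\exp(-\frac d4\|W\|_F^2)$. Let $U\in\mathbb R^{d\times m}$ consist of the first $m$ columns of the identity.

An *experiment* chooses $x_k,b_k\in\mathbb R^d$, with $\|x_k\|\le B$, as functions of earlier observations and independent randomness. It then observes

$$y_k=Wx_k+n_k,\qquad n_k\sim N(0,I/d)\text{ independent},\qquad k=1,\dots,T.$$

Here and below, $o(1)$ tends to zero in probability as $d\to\infty$ with all other parameters fixed, uniformly over experiments.

**Lemma 1.** *For every experiment there is a random nilpotent matrix $S$, with $U^\top S=0$ and $\Sigma:=I-S^\top S\succ0$, such that*

$$x_k^\top Wx_k=2x_k^\top Sx_k+o(1)\quad(k\le T),\tag{2}$$

$$-\log\det\Sigma\le\sum_{k\le T}\|Wx_k+b_k\|^2+o(1).\tag{3}$$

*Proof.* Condition on the private randomness. Define

$$\Lambda_k=\sum_{j\le k}x_jx_j^\top,\qquad \Sigma_k=(I+\Lambda_k)^{-1},\qquad \tau_k=x_k^\top\Sigma_{k-1}x_k.$$

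On symmetric matrices with the Frobenius inner product, let $\mathcal L_kZ=Z+Z\Lambda_k+\Lambda_kZ$. This operator is self-adjoint and dominates the identity.

*Posterior.* Each $x_j$ is determined by earlier observations. By Bayes' rule, the density of $W$ given $y_1,\dots,y_k$ is therefore proportional to

$$\exp\Big(-\tfrac d4\|W\|_F^2-\tfrac d2\sum_{j\le k}\|Wx_j-y_j\|^2\Big).$$

This is Gaussian, with covariance operator $\frac2d\mathcal L_k^{-1}$ and mean $W_k$ given by

$$\mathcal L_kW_k=\sum_{j\le k}(y_jx_j^\top+x_jy_j^\top).\tag{4}$$

In particular, the posterior variance of $a^\top Wx$ is at most $2\|a\|^2\|x\|^2/d$. If $a\perp x_1,\dots,x_k$, then

$$\mathcal L_{k-1}^{-1}(ax_k^\top+x_ka^\top)=a(\Sigma_{k-1}x_k)^\top+(\Sigma_{k-1}x_k)a^\top.$$

For such $a$, the variance of $a^\top Wx_k$ given $y_1,\dots,y_{k-1}$ is exactly $\|a\|^2\tau_k/d$.

*Innovations.* We construct unit vectors $z_k$ inductively. Let $V_k$ be the subspace orthogonal to the columns of $U$, to $x_1,\dots,x_k$, to $z_1,\dots,z_{k-1}$, and to $W_{k-1}x_k+b_k$. It is determined before $y_k$ and has codimension at most $m+2T$.

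The projection of $Wx_k+b_k$ onto $V_k$ equals that of $(W-W_{k-1})x_k$. It is conditionally a centered isotropic Gaussian with variance $\tau_k/d$ per coordinate. Hence

$$\|Wx_k+b_k\|^2\ge\tau_k-o(1).\tag{5}$$

Likewise, the projection of $\zeta_k=y_k-W_{k-1}x_k$ onto $V_k$ is a centered isotropic Gaussian with variance $(1+\tau_k)/d$. Let $z_k$ be its direction. The remaining component of $\zeta_k$ has expected squared norm at most $(m+2T)(1+2B^2)/d$. Thus

$$\|\zeta_k-\sqrt{1+\tau_k}\,z_k\|=o(1).\tag{6}$$

*Updating the mean.* Put $q_k=\Sigma_{k-1}x_k/\sqrt{1+\tau_k}$, which lies in the span of $x_1,\dots,x_k$. The rank-one update formulas give

$$\Sigma_k=\Sigma_{k-1}-q_kq_k^\top,\qquad (I+\Lambda_k)q_k=\sqrt{1+\tau_k}\,x_k,\qquad \frac{\det\Sigma_{k-1}}{\det\Sigma_k}=1+\tau_k.$$

From (4) and $\Lambda_kz_k=0$ we obtain

$$\mathcal L_k(W_k-W_{k-1})=\zeta_kx_k^\top+x_k\zeta_k^\top,$$

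$$\mathcal L_k(z_kq_k^\top+q_kz_k^\top)=\sqrt{1+\tau_k}\,(z_kx_k^\top+x_kz_k^\top).$$

Set $S=\sum_kz_kq_k^\top$. Since $\mathcal L_k^{-1}$ is a contraction, (6) gives $\|W_T-S-S^\top\|_F=o(1)$. The final posterior variance of $x_k^\top Wx_k$ is at most $2B^4/d$, so (2) follows.

Because $q_j^\top z_k=0$ for $j\le k$, the matrix $S$ is nilpotent. The $z_k$ are orthonormal and orthogonal to the columns of $U$, so $U^\top S=0$ and $I-S^\top S=\Sigma_T$. Finally, $-\log\det\Sigma_T=\sum_k\log(1+\tau_k)\le\sum_k\tau_k$, and (5) gives (3). ∎

**Lemma 2.** *Let $S$ be nilpotent, with $U^\top S=0$ and $\Sigma=I-S^\top S\succ0$. For every real $K\ge6$ there is an $m\times m$ matrix $0\preceq\Gamma\preceq I$ with $\operatorname{tr}\Gamma\le-\frac2K\log\det\Sigma$ such that, for all $v\in\mathbb R^m$ and $x\in\mathbb R^d$,*

$$v^\top(I-\Gamma)v\le(K+1)\big(2\|x\|^2+2x^\top Sx-2\langle Uv,x\rangle+\|v\|^2\big).\tag{7}$$

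*Proof.* Let $A=(I+S)^{-1}$ and $P=A^\top\Sigma A\succ0$. Since $SA=I-A$,

$$P=A^\top A-(I-A)^\top(I-A)=A+A^\top-I.$$

All eigenvalues of $A$ equal $1$, so $\operatorname{tr}P=d$ and $\det P=\det\Sigma$. The eigenvalues $p_i$ of $P$ therefore satisfy

$$\sum_i(p_i-1-\log p_i)=-\log\det\Sigma.$$

Every summand is nonnegative, and it is at least $K/2$ when $p_i>K$. The spectral projector $\Pi$ onto eigenvalues above $K$ thus has rank at most $-\frac2K\log\det\Sigma$.

From $U^\top A=U^\top$ we get $U^\top PU=I$, so $P^{1/2}U$ is an isometry. Define $\Gamma=U^\top P^{1/2}\Pi P^{1/2}U$. Then $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le\operatorname{rank}\Pi$.

Let $u=(I+S)x$. The last factor in (7) equals $u^\top Pu+\|u-Uv\|^2$. Moreover,

$$\sqrt{v^\top(I-\Gamma)v}=\|(I-\Pi)P^{1/2}Uv\|\le\|P^{1/2}u\|+\sqrt K\,\|u-Uv\|.$$

Cauchy–Schwarz gives (7). ∎

### A.2 The Cost of Reaching a Minimizer

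Fix $0<\lambda\le200^{-2}$ and put $\alpha=\lambda^{1/4}$. For $\theta=(t,x)\in\mathbb R^m\times\mathbb R^d$, define the symmetric matrix $H_0$ by

$$\theta^\top H_0\theta=x^\top(2I+W)x-2\alpha\langle Ut,x\rangle+\alpha^2\|t\|^2+\lambda\|\theta\|^2.\tag{8}$$

We use the semicircle law and convergence of the extreme eigenvalues (Anderson et al., 2010, Theorems 2.1.1 and 2.1.22). They give $\|W\|=2+o(1)$ and, for fixed $\kappa>0$,

$$\tfrac1d\operatorname{tr}R_\kappa=\vartheta_\kappa+o(1),\qquad R_\kappa=((2+\kappa)I+W)^{-1},$$

where $\vartheta_\kappa\in(0,1)$ solves $(1-\vartheta)^2=\kappa\vartheta$. Orthogonal invariance of $W$ then gives $U^\top R_\kappa U=\vartheta_\kappa I+o(1)$.

Eliminating $x$ from $H_0$ leaves the Schur complement $\nu I+o(1)$, where

$$\nu=\lambda+\alpha^2(1-\vartheta_\lambda)\in(\lambda,2\lambda).$$

Define the *targets* $\theta^{(i)}=\nu H_0^{-1}(e_i,0)$ for $i\le m$. Call $W$ *good* if:

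- **G1.** $\|W\|\le3$ and $\frac\lambda2I\preceq H_0\preceq5I$.
- **G2.** Each $\|\theta^{(i)}\|_{H_0}^2\le2\lambda$, and the $t$-block of $\theta^{(i)}$ is within $1/50$ of $e_i$.
- **G3.** The $xx$-block of $H_0^{-1}$ has trace at most $d$.

These hold with probability $1-o(1)$. For G1, the $xx$-block of $H_0-\frac\lambda2I$ is positive definite with probability $1-o(1)$, and its Schur complement tends to $(\lambda/2+\alpha^2(1-\vartheta_{\lambda/2}))I\succ0$. For G2, the $tt$-block of $H_0^{-1}$ is $\nu^{-1}I+o(1)$. For G3, the $xx$-block differs from $R_\lambda$ by a matrix of rank at most $m$ and bounded norm. Note that G1 and G2 imply $\|\theta^{(i)}\|\le2$.

Fix $r>0$. A point $\theta$ *hits* target $i$ if $\|\theta-r\theta^{(i)}\|_{H_0}^2\le\lambda r^2/100$.

**Lemma 3.** *Consider any experiment and any vectors $t_k\in\mathbb R^m$. Let $J$ be the number of targets hit by the points $(t_k,x_k)$. With probability $1-o(1)$, $W$ is good and*

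$$\sum_k\|Wx_k+b_k\|^2\ge\frac{J}{100\sqrt\lambda}.$$

*Proof.* Apply Lemmas 1 and 2 with $K+1=1/(27\sqrt\lambda)$, so that $K\ge6$. Suppose $\theta=(t_k,x_k)$ hits target $i$. By G1 and G2,

$$\|\theta\|_{H_0}^2\le2.3\,\lambda r^2,\qquad \|t_k-re_i\|\le r/6.$$

Use (7) with $v=\alpha t_k$ and $x=x_k$, and compare with (8) through (2). With probability $1-o(1)$, every hit satisfies

$$\alpha^2\,t_k^\top(I-\Gamma)t_k\le3(K+1)\lambda r^2=\alpha^2r^2/9.$$

Hence $\|(I-\Gamma)^{1/2}e_i\|\le1/3+1/6$, which gives $\Gamma_{ii}\ge3/4$. It follows that

$$-\log\det\Sigma\ge\frac K2\cdot\frac{3J}4\ge\frac J{84\sqrt\lambda}.$$

For $J\ge1$ the claim follows from (3), and for $J=0$ it is trivial. ∎

### A.3 One-Model Learners

Divide time into $m=\lfloor T/(2w)\rfloor$ epochs of length $2w$, with $w$ chosen below. In the first half of epoch $i$, let $c_k\in\mathbb R^m$ move linearly from $e_{i-1}$ to $e_i$, where $e_0=0$. In the second half, let $c_k=e_i$. Keep $c_k$ constant after the last epoch. Then $\|c_k\|_1\le1$ and $\|c_{k+1}-c_k\|_1\le2/w$. The learner may know everything except $W$.

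We prove bounds on the total cost that hold with probability $1-o(1)$. For large $d$, some fixed good $W$ then satisfies the bound with conditional probability at least $1/2$. This gives the bound in expectation.

**Quadratic losses.** Take $r=1/2$ and $w=\lceil\lambda/\chi\rceil$, and set

$$H=\tfrac15H_0,\qquad \theta_k^*=\tfrac12\sum_ic_{k,i}\theta^{(i)},\qquad \xi_k=\tfrac15(0,n_k).$$

Since $H\theta_k^*=\frac\nu{10}(c_k,0)$, conditions Q1–Q3 hold for good $W$. The response is

$$g_k=\tfrac15\big(H_0\theta_k-\tfrac\nu2(c_k,0)+(0,n_k)\big),$$

and we use this formula to define the interaction for every $W$. It is a known function of $\theta_k=(t_k,x_k)$ and $Wx_k+n_k$. The $x$-block of $5\nabla\ell_k(\theta_k)$ is $Wx_k+b_k$, with $b_k$ known before the query.

Choose $B>1$ with $\lambda(B-1)^2/20\ge T$. A query of norm above $B$ costs at least $T$, which exceeds the bound we seek. We may therefore apply Lemma 3 to the modified learner that queries $0$ from the first such step onward.

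Each target that is never hit costs at least $w\lambda/4000$ in the second half of its epoch. Also, $\ell_k(\theta_k)\ge\frac12\|\nabla\ell_k(\theta_k)\|^2\ge\|Wx_k+b_k\|^2/50$. Lemma 3 gives

$$\sum_k\ell_k(\theta_k)\ge c\max\{(m-J)w\lambda,\ J\lambda^{-1/2}\}\ge\tfrac c2\,m\min\{w\lambda,\ \lambda^{-1/2}\}.$$

With $\lambda=\chi^{2/5}$, both terms in the minimum have order $\chi^{-1/5}$. The total is $\Omega(T\chi^{2/5})$.

For Theorem 2, take instead $m=1$, $c_k\equiv e_1$ and $\lambda=T^{-2/3}$. The same argument gives total loss at least $c\min\{T\lambda,\lambda^{-1/2}\}=cT^{1/3}$.

**Non-convex losses.** Fix $p\ge2$, where $p=2$ gives Theorem 1. Take

$$r=\chi^{2/(7p+1)},\qquad \lambda=r^{p-1},\qquad w=\lceil\lambda r^2/\chi\rceil.$$

We bound the gradients by radial clipping, as in Carmon et al. (2020). Let $\Phi(\theta)=\psi(\|\theta\|)\theta/\|\theta\|$, which is the identity for $\|\theta\|\le2$. Fix a smooth nondecreasing $\varphi$ that vanishes on $[0,1]$ and has $\varphi'=1$ on $[2,\infty)$. Define

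$$f_k(\theta)=\tfrac12\Phi(\theta)^\top H_0\Phi(\theta)+\varphi(\|\theta\|)+\nu r^2\Big(M-\sum_ic_{k,i}\,\psi(t_i/r)\Big),$$

where $t_i$ is the $i$-th coordinate of the $t$-block of $\theta$. The gradient noise is $D\Phi(\theta_k)^\top\big(0,\,n_k\mathbf 1\{\|n_k\|\le2\}\big)$, which is bounded and centered.

For good $W$ we have $f_k\ge0$ and $|f_{k+1}-f_k|\le4M\chi$. The derivatives of orders $1,\dots,p+1$ are bounded independently of the dimension and of $\chi$, because $\nu r^{1-p}\le2$. Dividing losses and noise by a constant $C_0$ gives an instance of $\mathcal N(\chi)$ with the required smoothness.

With probability $1-o(1)$ no noise vector is truncated, so we may analyze the untruncated interaction. Let $x_k$ be the $x$-block of $\Phi(\theta_k)$. The response is a known function of $\theta_k$ and $Wx_k+n_k$, so this is an experiment with $B=M$. We apply Lemma 3 to the points $\Phi(\theta_k)$ and use two facts.

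*First, $\|\nabla f_k(\theta_k)\|\ge c\|Wx_k+b_k\|$ for a known $b_k$.* If $\|\theta_k\|<2$, the $x$-block of the gradient has the form $Wx_k+b_k$. Otherwise the radial derivative is at least $1-\nu r\ge1/2$, while $\|Wx_k\|\le3M$, and we take $b_k=0$.

*Second, if $c_k=e_i$ and $\Phi(\theta_k)$ misses target $i$, then $\|\nabla f_k(\theta_k)\|^2\ge\lambda^2r^2/800$.* Outside the unit ball, the radial derivative is at least $\lambda/2-\nu r\ge\lambda/4$. Inside it, $\nabla^2f_k\succeq H_0-\frac\lambda4I\succeq\frac12H_0$, and the gradient vanishes at $r\theta^{(i)}$. Together with G1, this gives

$$\|\nabla f_k(\theta_k)\|^2\ge\tfrac\lambda8\|\theta_k-r\theta^{(i)}\|_{H_0}^2\ge\lambda^2r^2/800.$$

As before, the total squared gradient is at least $c\,m\min\{w\lambda^2r^2,\lambda^{-1/2}\}$. The two terms have the same order by the choice of $r$. The average is therefore $\Omega(\lambda^2r^2)=\Omega(\chi^{4p/(7p+1)})$.

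**Side information.** Fixing the entire string of side information turns the learner into an ordinary one. Each such learner violates the bounds above with probability $o(1)$. The number of strings is bounded independently of $d$, so a union bound covers the string actually received. ∎

### A.4 Two-Model Learners

One dimension suffices. Use epochs of length $3w$ with independent uniform signs $\sigma_i$. In epoch $i$, let $c_k$ move linearly from $0$ to $\sigma_i$, stay there, and return to $0$, spending $w$ iterations on each part.

For $\mathcal Q(\chi)$, take $H=\sqrt\chi$, $\theta_k^*=c_k$, $w=\lceil\chi^{-1/2}\rceil$, and Gaussian noise of variance $\sqrt\chi$. Flipping $\sigma_i$ changes the law of one response in that epoch by at most $2\sqrt\chi$ in KL divergence. In the middle part, $\sigma_i\hat\theta_k\le0$ implies loss at least $\sqrt\chi/2$.

For $\mathcal N(\chi)$, take $r=\chi^{1/7}$, $w=\lceil r^{-4}\rceil$ and

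$$\ell_k(\theta)=\frac{r^3}{C_0}\Big(\int_0^{\theta/r}\psi(u)\,du-c_k\psi(\theta/r)+M\Big).$$

Let $g_k\in\{-1,1\}$ have mean $\ell_k'(\theta_k)$. For large $C_0$, conditions N1–N3 hold and $|\ell_k'|\le r^2/2$. Flipping $\sigma_i$ therefore changes one response by $O(r^4)$ in KL divergence. In the middle part, $\sigma_i\hat\theta_k\le0$ implies $|\ell_k'(\hat\theta_k)|\ge r^2/C_0$, since $|\psi|+\psi'\ge1$.

In both cases, condition on the other signs. The chain rule bounds the divergence between the two histories by a constant $C$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-C}$. Hence $\Pr(\sigma_i\hat\theta_k\le0)\ge\frac14e^{-C}$ throughout the middle part. The tracking errors are $\Omega(\chi^{1/2})$ and $\Omega(\chi^{4/7})$. ∎

## Appendix B: Upper Bounds

Extend the instance constantly before iteration $1$ and after iteration $T$.

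**Lemma 4.** *On $\mathcal N(\chi)$, $\ \|\nabla\ell_k(\theta)-\nabla\ell_{k'}(\theta)\|\le2(|k-k'|\chi)^{2/3}$.*

*Proof.* The difference of the two losses is bounded by $D=|k-k'|\chi$ and has a 2-Lipschitz Hessian. A central difference with step $h$ bounds each unit directional derivative by $D/h+h^2/3$. Take $h=D^{1/3}$. ∎

### B.1 Moving Average on Quadratic Losses

Consider one coordinate in an eigenbasis of $H$, with eigenvalue $h$. Unrolling (1) gives

$$\hat\theta_k=\sum_{j=1}^{k-1}\pi_j\,(\theta_{k-j}^*-\xi_{k-j}/h).$$

Here $\pi$ is the convolution of the distributions $(h(1-h)^{j-1})_{j\ge1}$ and $(a(1-a)^j)_{j\ge0}$. It satisfies $\max_j\pi_j\le a$ and has mean at most $1/h+1/a$.

*Variance.* We have $h\operatorname{Var}(\hat\theta_k)\le a\,\mathbb E\xi_1^2/h$. By Q2, these terms sum to at most $a$ over coordinates.

*Bias.* Write

$$\theta_k^*-\mathbb E\hat\theta_k=\beta_k+\theta_1^*\sum_{j\ge k}\pi_j,\qquad \beta_k=\sum_{j\ge1}\pi_j(\theta_k^*-\theta_{k-j}^*).$$

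Since $h\sum_k(\sum_{j\ge k}\pi_j)^2\le2/a$, the second term contributes $O(1/a)$ to the total loss. For the first term, put

$$A^2=T(\theta_1^*)^2+\sum_{k=1}^T(\theta_k^*)^2,\qquad D^2=h^2\sum_{k=1}^T(\theta_k^*-\theta_{k-1}^*)^2.$$

Over coordinates, $A^2$ sums to at most $2T$ and $D^2$ to at most $T\chi^2$. The triangle inequality in $\mathbb R^T$ gives

$$\|\beta\|\le2A,\qquad \|\beta\|\le(1/h+1/a)\,D/h.$$

Thus $h\|\beta\|^2\le4aA^2$ if $h\le a$, and $h\|\beta\|^2\le4AD/a$ otherwise. Summing over coordinates with Cauchy–Schwarz, the tracking error is

$$O\big(a+\chi/a+1/(aT)\big)=O(\sqrt\chi).$$

For the uniform average in Theorem 2, we recall the standard calculation. The bias in each coordinate is at most $|\theta^*|\min\{1,1/(hk)\}$. Each noise term has coefficient at most $1/(hk)$ in absolute value. Hence $\mathbb E\ell_k(\hat\theta_k)\le1/k$, which sums to at most $1+\log T$. ∎

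### B.2 Moving Average on Non-Convex Losses

In Algorithm 1, put $s_k=\sqrt{\epsilon^2+\|\mu_{k-1}\|^2}$. Then $a_k=\epsilon s_k\in[\epsilon^2,1]$ is determined before $g_k$. We also have $\|\mu_k\|\le1$ and $\|\mu_k-\mu_{k-1}\|\le2\epsilon s_k$, so $\|\mu_k\|\le\sqrt2\,s_k$.

*The momentum is small.* Concavity of the square root gives

$$\sqrt\epsilon\,(s_{k+1}-s_k)\le\eta\langle\mu_{k-1},g_k-\mu_{k-1}\rangle+2\eta\epsilon s_k.$$

Smoothness, $\|\nabla\ell_k\|\le1$ and $\chi=\eta\epsilon^2$ give

$$\ell_{k+1}(\theta_{k+1})-\ell_k(\theta_k)\le-\eta\langle\nabla\ell_k(\theta_k),\mu_{k-1}\rangle+2\eta\epsilon s_k+\eta^2s_k^2+\eta\epsilon^2.$$

Add these inequalities and take expectations. The nonnegative potential $\ell_k(\theta_k)+\sqrt\epsilon\,s_k$ has expected increment at most

$$\eta\,\mathbb E\big[-s_k^2+4\epsilon s_k+\eta s_k^2+2\epsilon^2\big]\le\eta\,\mathbb E\big[-s_k^2/4+10\epsilon^2\big].$$

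Therefore

$$\sum_{k\le T}\mathbb Es_k^2\le40T\epsilon^2+8/\eta=O(T\epsilon^2).\tag{9}$$

*The two models stay close.* We have $\|\theta_k-\theta_{k-1}\|\le\eta s_k=\sqrt\epsilon\,a_k$. By induction,

$$\|\theta_k-\hat\theta_{k-1}\|\le(1+a_k)\sqrt\epsilon,\qquad \|\theta_k-\hat\theta_k\|=(1-a_k)\|\theta_k-\hat\theta_{k-1}\|\le\sqrt\epsilon.$$

*The momentum estimates the gradient at the average.* Let $w=\lceil\epsilon^{-2}\rceil$ and $\tilde\ell_k=\frac1w\sum_{j=0}^{w-1}\ell_{k-j}$. Lemma 4 gives, at every point,

$$\|\nabla\tilde\ell_k-\nabla\ell_k\|\le C\epsilon,\qquad \|\nabla\tilde\ell_k-\nabla\tilde\ell_{k-1}\|=\tfrac1w\|\nabla\ell_k-\nabla\ell_{k-w}\|\le C\epsilon a_k.$$

The Lipschitz Hessian and the distance bound give

$$\big\|\nabla\tilde\ell_k(\hat\theta_k)-(1-a_k)\nabla\tilde\ell_k(\hat\theta_{k-1})-a_k\nabla\tilde\ell_k(\theta_k)\big\|\le2\epsilon a_k.$$

Consequently, $\delta_k=\nabla\tilde\ell_k(\hat\theta_k)-\mu_k$ satisfies

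$$\delta_k=(1-a_k)\delta_{k-1}+a_k(\beta_k-\xi_k),$$

where $\beta_k$ is determined before $g_k$ and $\|\beta_k\|\le C\epsilon$. Convexity of the squared norm and $a_k\ge\epsilon^2$ yield

$$\mathbb E\|\delta_k\|^2\le(1-\epsilon^2)\,\mathbb E\|\delta_{k-1}\|^2+C\epsilon^2\,\mathbb Es_k^2.$$

Since $\|\delta_0\|\le1$ and $T\ge\chi^{-2}$, (9) gives $\sum_k\mathbb E\|\delta_k\|^2=O(T\epsilon^2)$. Finally,

$$\|\nabla\ell_k(\hat\theta_k)\|\le\|\delta_k\|+\sqrt2\,s_k+C\epsilon,$$

so the tracking error is $O(\epsilon^2)=O(\chi^{4/7})$. ∎

### B.3 Burst and Rest on Quadratic Losses

We use only $\chi\le K^{-5}$. Let $\theta^*$ be the minimizer at the start of a cycle. After $n$ further iterations, Q1 and Q3 give

$$\|\theta_k^*-\theta^*\|_H^2\le2n\chi.\tag{10}$$

Hence $\bar g_j=H(y_j-\theta^*)+\delta_j+\zeta_j$. Here $\delta_j$ is deterministic with $\|\delta_j\|_{H^{-1}}^2\le2K^{-3}$, and $\zeta_j$ is fresh centered noise with $\mathbb E\|\zeta_j\|_{H^{-1}}^2\le1/K$.

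Let $V_j=\frac12\|x_j-\theta^*\|^2+\|v_j\|_{H^{-1}}^2$. Suppose first that $\delta_j=\zeta_j=0$. In a coordinate with eigenvalue $h$, direct expansion gives

$$V_{j-1}-V_j=\tfrac12v_{j-1}^2+\tfrac h4\big(1-\tfrac h2\big)(y_j-\theta^*)^2\ge\tfrac h8(y_j-\theta^*)^2.$$

A gradient error $z$ shifts $(x_j,v_j)$ by $-(z,z)/2$. The quadratic form defining $V_j$ is at most $\|z\|_{H^{-1}}^2$ on this shift. By Young's inequality,

$$\mathbb EV_j\le\big(1+\tfrac1K\big)\,\mathbb E\big[V_{j-1}-\tfrac18\|y_j-\theta^*\|_H^2\big]+\frac{2(1+K)}{K^3}+\frac1K.$$

Since $V_0\le1/2$, it follows that $\mathbb EV_K+\sum_j\mathbb E\|y_j-\theta^*\|_H^2=O(1)$. With $b=K$ and (10), the burst costs $O(K)$. Moreover,

$$H(\bar y-\theta^*)=-\tfrac1K\Big(2v_K+\sum_j\delta_j+\sum_j\zeta_j\Big),$$

so $\mathbb E\|\bar y-\theta^*\|_H^2=O(K^{-2})$. By (10), the rest also costs $O(K)$.

A cycle lasts at least $K^3$ iterations, so the tracking error is $O(K^{-2})=O(\chi^{2/5})$. If $\chi=0$, a single cycle with $K=\lceil T^{1/3}\rceil$ has total loss $O(T^{1/3})$. This completes the proof of Theorem 2. ∎

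### B.4 Burst and Rest on Non-Convex Losses

Call one pass through steps 1–3 of Algorithm 2 a *round*. Let $f_j$ be the mean of the $b$ losses in round $j$. Put $G_j=\nabla f_j(y_j)$ and $\zeta_j=\bar g_j-G_j$. Given the past and $y_j$, the vector $\zeta_j$ is centered and has second moment at most $1/b$.

*One round.* Condition on the past at the start of the round. Integration by parts for $\omega_j\sim\mathrm{Exp}(1)$ gives

$$\mathbb Ef_j(y_j)-f_j(x_{j-1})=\mathbb E\langle G_j,v_{j-1}\rangle.$$

Smoothness and the update rules give

$$\mathbb Ef_j(x_j)\le\mathbb Ef_j(y_j)-\tfrac38\mathbb E\|G_j\|^2+\tfrac1{8b},$$

$$\mathbb E\|v_j\|^2\le\|v_{j-1}\|^2-\mathbb E\langle G_j,v_{j-1}\rangle+\tfrac14\mathbb E\|G_j\|^2+\tfrac1{4b}.$$

Consider the potential $\ell_k(x)+\|v\|^2$, where $k$ is the current iteration and $(x,v)$ is the current state. Drift during a round adds at most $b\chi\le K^{-8}$. The expected change over a round is therefore at most $K^{-7}-\frac18\mathbb E\|G_j\|^2$.

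*Counting cycles.* A rest raises the potential by at most $R\chi\le K^{-6}$. Resetting $v$ never raises it, and lowers it by at least $4K^{-6}$ after an abort.

Run to completion all cycles begun by iteration $T$. Let $N_a$ and $N_r$ count the aborted and the resting cycles, so that $N_r\le T/K^9+1$. The number of rounds is bounded, and whether a round takes place is determined by the past. Summing the increments gives

$$4K^{-6}\,\mathbb EN_a+\tfrac18\,\mathbb E\sum_{\text{rounds}}\|G_j\|^2\le1+2K^{-6}\,\mathbb E(N_a+N_r).$$

Since $T\ge K^{15}$,

$$\mathbb E(N_a+N_r)=O(TK^{-9}),\qquad \mathbb E\sum_{\text{rounds}}\|G_j\|^2=O(TK^{-15}).\tag{11}$$

*Cost of bursts.* A cycle lasts at most $2K^9$ iterations. For every iteration $k$ and round $j$ of the same cycle, Lemma 4 gives

$$\|\nabla\ell_k(y_j)-G_j\|\le CK^{-4}.\tag{12}$$

By (11), (12) and $b=K^7$, the bursts cost $O(TK^{-8})$ in total.

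*Cost of rests.* Fix a cycle and condition on the past at its start. Draw $\omega_1,\dots,\omega_K$ in advance, and set $\zeta_j=0$ for rounds skipped after an abort.

If the cycle is not aborted, all $\|v_j\|\le2K^{-3}$. Since $y_{j+1}-y_j=v_j-v_{j-1}+\omega_{j+1}v_j$, the points $y_j$ then have diameter at most

$$D=2K^{-3}\sum_{j\le K}(2+\omega_j),\qquad \mathbb ED^4=O(K^{-8}).$$

Also $\sum_jG_j=-2v_K-\sum_j\zeta_j$. Taylor expansion at $\bar y$ and (12) give, throughout the rest,

$$\|\nabla\ell_k(\bar y)\|\le\tfrac12D^2+CK^{-4}+\tfrac1K\Big\|\sum_j\zeta_j\Big\|.$$

The $\zeta_j$ are martingale differences, so $\mathbb E\|\sum_j\zeta_j\|^2\le K/b=K^{-6}$. The right side therefore has second moment $O(K^{-8})$, and the expected rest cost of each cycle is $O(K)$.

By (11), the rests cost $O(TK^{-8})$ in total. The tracking error is $O(K^{-8})=O(\chi^{8/15})$, which completes the proof of Theorem 1. ∎
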